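\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\vol}{\operatorname{vol}}

\title{Sharp leaf sizes for regression trees\\ with heavy-tailed responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the leaves of a regression tree may be when the splits depend on the data in an arbitrary way and the responses are unbounded.
Suppose that only $\E Y^2<\infty$ is known and that the dimension is at least two.
The estimation error then vanishes uniformly over all trees exactly when the minimum leaf size is at least of order $\sqrt{\log\log n}$ for axis-parallel splits and a design density bounded above and below, $\log n$ for axis-parallel splits and arbitrary designs, and $\sqrt{n\log n}$ for oblique splits and arbitrary designs.
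In each case we also find the exact trade-off between leaf size and moments.
For a design density bounded above and below, the uniform strong law over axis-parallel trees with $o(n)$ leaves holds if and only if $\E[Y^2\log\log(e^e+|Y|)]$ is finite.
As an application, CART is strongly consistent for additive models with heavy-tailed responses, without truncation and without the logarithmic restrictions on the number of leaves found in earlier work.
\end{abstract}

\section{Introduction}

A regression tree uses the sample twice: first to choose a partition, and then to average the responses in each leaf.
The usual protection against overfitting is to require at least $k_n$ of the $n$ observations in every leaf, or to allow at most $t_n$ leaves.
A basic question is which choices of $k_n$ and $t_n$ make the leaf averages reliable, whatever rule chose the splits.

Sufficient conditions go back to \citet{gordon1980,gordon1984} and to \citet[Chapter 12]{breiman1984}, whose consistency theorem asks for $k_n/\log n\to\infty$.
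The general theory of data-dependent partitions \citep{lugosi1996,nobel1996} treats bounded responses, and with the usual count of trees it asks for $t_n\log n=o(n)$.
It extends to square-integrable responses if the estimate is truncated \citep[Chapter 13]{gyorfi2002}.
Recent analyses of CART and random forests assume bounded, Gaussian or sub-Gaussian noise and carry logarithmic factors as well \citep{wager2015,scornet2015,klusowski2024}.
To our knowledge, it has remained open whether the logarithm in the classical conditions is needed, and no necessary and sufficient condition was known for untruncated trees with heavy-tailed responses.

This paper answers the question.
For axis-parallel trees and bounded responses no logarithm is needed, and $t_n=o(n)$ is enough.
The remaining obstacle is a leaf that contains a very large response and has much more probability than its few observations suggest.
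We separate such leaves from the others and bound their total probability at each level of the response.
The main step is a counting lemma: once $s$ points are fixed, the approximate shapes of the leaves around them can be described with about $\log\log(n/s)$ bits per leaf.

When only a second moment is assumed and only the leaf size is restricted, we obtain four thresholds, each necessary and sufficient.
In dimension one the condition is $k_n\to\infty$.
In higher dimension, axis-parallel trees need $k_n\gtrsim\sqrt{\log\log n}$ for regular designs and $k_n\gtrsim\log n$ for arbitrary designs, while oblique trees need $k_n\gtrsim\sqrt{n\log n}$ for arbitrary designs.
We also determine how stronger moments lower these thresholds.
We then apply the results to CART.
For an additive model with a regular design and finite variance, CART is strongly consistent even when it is grown until its leaves contain only about $\sqrt{\log\log n}$ observations.

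\section{Mathematical framework}

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be iid in $\R^d\times\R$, with $d$ fixed and $\E Y^2<\infty$.
The law $\mu$ of $X$ is the \emph{design}, $m(x)=\E[Y\mid X=x]$, and $\|\cdot\|$ is the norm of $L^2(\mu)$.
We write $P$ for expectation, $P_n$ for the average over the first $n$ observations, and $|A|_n$ for the number of $i\le n$ with $X_i\in A$.

A \emph{tree} starts from $\R^d$ and repeatedly cuts a cell $A$ into $A\cap H$ and $A\setminus H$, where $H$ is an open or closed half-space.
It is \emph{axis-parallel} if every $H$ restricts a single coordinate, in which case its cells are boxes.
We speak of \emph{oblique} trees when all half-spaces are allowed.
Once one of the two types is chosen, $\mc T_n$ denotes the random set of trees with at most $t_n$ leaves such that $|A|_n\ge k_n$ for every leaf $A$.
For $\Pi\in\mc T_n$ and $x$ in a leaf $A$, define
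\[
\hat m_\Pi(x)=\frac1{|A|_n}\sum_{i\le n:\,X_i\in A}Y_i
\qquad\text{and}\qquad
m_\Pi(x)=\E[Y\mid X\in A],
\]
with $m_\Pi=0$ on null leaves. By orthogonality,
\begin{equation}
\|\hat m_\Pi-m\|^2=\|\hat m_\Pi-m_\Pi\|^2+\|m_\Pi-m\|^2 .
\label{pyth}
\end{equation}
The two terms are the estimation error and the approximation error. We study
\[
D_n=\sup_{\Pi\in\mc T_n}\|\hat m_\Pi-m_\Pi\|^2 .
\]
If $D_n\to0$, every splitting rule with vanishing approximation error is consistent.
By convexity, $D_n$ also bounds the estimation error of any forest that averages trees from $\mc T_n$.
Our suprema involve Borel functions of finitely many real parameters, so they are measurable on the completed probability space.

\begin{Assumption}[Size of the trees]
The positive integers $t_n,k_n$ satisfy $t_n\to\infty$ and $t_nk_n\le n$.
\label{size}
\end{Assumption}

\begin{Assumption}[Regular design]
The design is supported on $[0,1]^d$ and has there a density with values in $[1/\beta,\beta]$ for some $\beta\ge1$.
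\label{regular}
\end{Assumption}

Assumption \ref{size} is in force throughout.
Its second part costs nothing, since there can never be more than $n/k_n$ leaves.
Restricting only the leaf size corresponds to $t_n=\lfloor n/k_n\rfloor$, and restricting only the number of leaves corresponds to $k_n=1$.
Assumption \ref{regular} is used only where stated.

Let $L_1(x)=\log(e+x)$, $L_2=L_1\circ L_1$ and $L_3=L_1\circ L_2$.
These functions are increasing, concave and at least $1$ on $[0,\infty)$, so $s\mapsto sL_j(a/s)$ is increasing for each $a>0$.
Fix $\theta\in[0,1]$ and $q\in[2,\infty)$.
We consider four settings and will prove that the last column is necessary and sufficient in each.

\begin{center}
\small
\begin{tabular}{cllll}
\hline
 & Trees & Design & Finite moment & Condition\\
\hline
(a) & $d=1$ & any & $\E Y^2$ & $t_n=o(n)$\\
(b) & $d\ge2$, axis-parallel & regular & $\E[Y^2L_2(|Y|)^\theta]$ & $t_n=o(n)$, $L_2(n)^{1-\theta}=O(k_n^2)$\\
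(c) & $d\ge2$, axis-parallel & any & $\E[Y^2L_1(|Y|)^\theta]$ & $t_n=o(n)$, $L_1(n)^{1-\theta}=O(k_n)$\\
(d) & $d\ge2$, oblique & any & $\E|Y|^q$ & $t_n(n/k_n)^{2/q}\log n=O(n)$\\
\hline
\end{tabular}
\end{center}

The constant $C$ may change from line to line. It depends only on $d,\beta,\theta,q$ and the constants implied in the last column.

Two standard tools are used repeatedly.
The first is truncation, in the analysis only.
For an integer $M\ge1$, put $V=|Y|\one\{|Y|>M\}$ and $Z=V^2$.
Let $\bar V_A$ be the sample average of $V$ in the leaf $A$, and set
\[
T_n=\sup_{\Pi\in\mc T_n}\sum_{A\in\Pi}\mu(A)\bar V_A^2 .
\]
If $D_n^M$ denotes $D_n$ for the response $Y\one\{|Y|\le M\}$, then linearity in the response gives
\begin{equation}
\sqrt{D_n}\le\sqrt{D_n^M}+\sqrt{T_n}+\sqrt{\E Z}.
\label{trunc}
\end{equation}
The second tool is a pair of inequalities of Vapnik--Chervonenkis type.

\begin{Lemma}
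Suppose that a class $\mc G$ picks out at most $\Gamma$ subsets from any $2n$ points of $\R^d$.
\begin{itemize}
\item[(i)] If $f:\R^d\times\R\to[0,1]$ is measurable and $\epsilon>0$, then
\[
\Pb\Big[\sup_{G\in\mc G}|(P_n-P)(f\one_G)|>\epsilon\Big]\le8\Gamma e^{-n\epsilon^2/128}.
\]
\item[(ii)] With probability at least $1-\delta$, all $G\in\mc G$ satisfy $n\mu(G)\le2|G|_n+4\log(4\Gamma/\delta)$.
\end{itemize}
\label{vc}
\end{Lemma}

Part (i) follows from Theorem 9.1 of \citet{gyorfi2002}.
Part (ii) follows from the relative deviation bound $n\mu(G)-|G|_n\le2\sqrt{n\mu(G)\log(4\Gamma/\delta)}$ \citep{anthony1993,boucheron2005}.

\section{Regression trees with heavy-tailed responses}

We first count trees, which handles the bounded part of the response and suffices for arbitrary designs.
For regular designs we then examine the leaves around the largest responses.
These estimates give the sufficient conditions, and explicit constructions show that the conditions are necessary.

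\subsection{Preliminaries}

In an axis-parallel tree, we place the lower side of each cut on the left.
Suppose that we know the underlying binary tree, the coordinate of each cut, and how many points of a given finite list fall in each leaf.
Then we know the leaf of every point, because at each node a known number of points, those with the smallest coordinate, go left.
We call this the \emph{rank principle}.
Counting by cell sizes is familiar from the analysis of statistically equivalent blocks \citep{lugosi1996}.

Given $s$ designated leaves of a tree, their \emph{skeleton} consists of these leaves and of the nodes whose two subtrees both contain a designated leaf.
With the inherited order, it is a full binary tree with $2s-1$ nodes.
In the axis-parallel case, there are at most $(4d)^s$ possibilities for this binary tree together with its cut coordinates.

The next three lemmas are proved in the Appendix.

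\begin{Lemma}
Almost surely, the following hold for all large $n$.
\begin{itemize}
\item[(i)] For every $1\le s\le n$, every union $G$ of $s$ leaves of an axis-parallel tree of any size satisfies $n\mu(G)\le2|G|_n+Cs\log(en/s)$.
\item[(ii)] Every union $G$ of leaves of an oblique tree with at most $t_n$ leaves satisfies $n\mu(G)\le2|G|_n+Ct_n\log n$.
\end{itemize}
\label{unions}
\end{Lemma}

\begin{Lemma}
Assume $t_n=o(n)$ for axis-parallel trees, or $t_n\log n=o(n)$ for oblique trees.
Then, almost surely, $\sup_{\Pi\in\mc T_n}\sum_{A\in\Pi}|(P_n-P)\one_A|\to0$ and $D_n^M\to0$ for every $M$.
\label{bounded}
\end{Lemma}

\begin{Lemma}
Let $p_n(z)=P_n\one\{Z>z\}$ and $I_n(\lambda)=\int_0^\infty p_n(z)\lambda(1/p_n(z))\,dz$, where the integrand is zero if $p_n(z)=0$.
Then $I_n(1)=P_nZ$ and, for $\lambda\in\{L_1,L_2\}$,
\[
I_n(\lambda)\le C\lambda(n)^{1-\theta}\big(P_n[V^2\lambda(V)^\theta]+1/M\big).
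\]
\label{lorentz}
\end{Lemma}

\subsection{Local analysis of the leaves}

In this subsection the design is regular, the trees are axis-parallel, and all cells are intersected with $[0,1]^d$.
We fix an even integer $N\ge16$.
The \emph{shape} of a box $A$ of positive volume is the vector $\sigma(A)$ of non-negative integers such that the $l$-th side of $A$ has length in $(2^{-\sigma_l-1},2^{-\sigma_l}]$.

\begin{Lemma}
Fix $s\le N$ points $x_1,\ldots,x_s$ in the cube.
Consider all trees in which these points lie in distinct leaves $A_1,\ldots,A_s$ of volume at least $1/N$.
The list $(\sigma(A_1),\ldots,\sigma(A_s))$ takes at most $\exp(CsL_2(N/s))$ values.
\label{shapes}
\end{Lemma}

\begin{proof}
Consider the skeleton of $A_1,\ldots,A_s$.
For a skeleton node $v$, let $R_v$ be its cell in the original tree, and let $s_v$ be the number of designated leaves contained in $R_v$.
Let $Q_v\supset R_v$ be the cell created by the cut at the skeleton parent of $v$, with $Q_v=[0,1]^d$ for the skeleton root.
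Since $\vol(R_v)\ge s_v/N$, the quantities
\[
h_v=\Big\lfloor\log_2\frac{N\vol(Q_v)}{s_v}\Big\rfloor
\qquad\text{and}\qquad
e_v=\sigma(R_v)-\sigma(Q_v)
\]
are non-negative.
The ratio of corresponding sides of $Q_v$ and $R_v$ is at most $\vol(Q_v)/\vol(R_v)<2^{h_v+1}$.
Hence every entry of $e_v$ is at most $h_v+1$.

We claim that the $h_v$ are small on average.
Fix an integer $h\ge1$, and consider the nodes with $h_v\ge h$ that have no ancestor with this property.
Their cells $Q_v$ are disjoint and satisfy $s_v\le2^{-h}N\vol(Q_v)$, so their numbers $s_v$ sum to at most $2^{-h}N$.
The skeleton subtree rooted at $v$ has fewer than $2s_v$ nodes. Therefore
\[
\sum_vh_v=\sum_{h\ge1}\#\{v:h_v\ge h\}\le\sum_{h\ge1}2\min\{s,2^{-h}N\}\le Cs\log(eN/s).
\]
Thus the $h_v$ and the entries of the $e_v$ form a list of at most $a=2(d+1)s$ non-negative integers with sum at most $b=\lceil Cs\log(eN/s)\rceil$.
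The number of such lists is at most
\[
\binom{a+b}{a}\le\Big(\frac{e(a+b)}a\Big)^a\le\exp(CsL_2(N/s)).
\]

It remains to recover the shapes from this list.
Specify the skeleton and its cut coordinates, in at most $(4d)^s$ ways.
This gives all $s_v$ and, by the rank principle, the skeleton leaf of each $x_i$.
For every box $Q$, the sum of the entries of $\sigma(Q)$ lies in $(-\log_2\vol(Q)-d,-\log_2\vol(Q)]$.
Given $h_v$ and $s_v$, the sum of the entries of $\sigma(Q_v)$ therefore has at most $d+1$ possible values.
Specify these sums, in at most $(d+1)^{2s}$ ways.

Now proceed downwards from the root, where $\sigma(Q_v)=0$.
The shape of $Q_v$ and the vector $e_v$ give the shape of $R_v$.
For a skeleton child $w$ of $v$, the box $Q_w$ differs from $R_v$ only in the cut coordinate, so $\sigma(Q_w)$ is determined by the sum of its entries.
All shapes are thus determined.
\end{proof}

We now convert this count into a bound on probability mass.
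Fix a list of points $x_1,\ldots,x_N$ in the cube.
Draw $N/2$ independent points from $\mu$, and let $|A|'$ be the number of them in $A$.
Set $\rho=4^{-d}\beta^{-2}$ and $\kappa=16/\rho$, and call a box \emph{undersampled} if
\[
N\mu(A)>\kappa\max\{1,|A|'\}.
\]
Such a box has volume at least $1/N$.
Call two points $x,x'$ \emph{separated} if the box they span has volume at least $N^{-1}(\log N)^{-d-3}$.

\begin{Lemma}
Let $\lambda=1$ if $d=1$ and $\lambda=L_2$ if $d\ge2$.
There is a random variable $U\ge0$, with $\Pb[U>u]\le e^{-u}$ for all $u\ge0$, such that the following hold for all $1\le s\le S\le N$ and every union $G$ of $s$ undersampled leaves of a tree.
\begin{itemize}
\item[(i)] If each of these leaves contains one of $x_1,\ldots,x_S$, then
\[
N\mu(G)\le C\big(S\lambda(N/S)+U\big).
\]
\item[(ii)] If each has volume at most $(\log N)^2/N$ and contains two separated points among $x_1,\ldots,x_S$, then
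\[
N\mu(G)\le C\big(S+sL_3(N)+U\big).
\]
\end{itemize}
\label{key}
\end{Lemma}

\begin{proof}
A box $A$ of shape $\sigma$ that contains $x$ also contains one of the $2^d$ open boxes with vertex $x$ and side lengths $2^{-\sigma_l-2}$.
Call such a box a \emph{core} of $A$ at $x$. Its mass is at least $\rho\mu(A)$.
Taking in each leaf a core at one of $x_1,\ldots,x_S$, we obtain a union $K\subset G$ with $\mu(K)\ge\rho\mu(G)$.

For each $S$ in (i), and each pair $(S,s)$ in (ii), let $\mc K$ be the family of all unions of cores that can arise when the word ``undersampled'' is replaced by ``of volume at least $1/N$''.
These families are not random. We claim that
\begin{equation}
\sum_{K\in\mc K}e^{-N\mu(K)/8}\le e^{a(\mc K)},
\label{weights}
\end{equation}
where $a(\mc K)=CS\lambda(N/S)$ in (i) and $a(\mc K)=C(S+sL_3(N))$ in (ii).

In (i) with $d\ge2$, there are at most $2^S$ choices for the set of points at which cores are taken.
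For a set of $s$ points, Lemma \ref{shapes} leaves at most $2^{ds}\exp(CsL_2(N/s))$ choices for the cores.
Since $sL_2(N/s)\le SL_2(N/S)$, this proves \eqref{weights}.
In (i) with $d=1$, the cores are disjoint, so the sum in \eqref{weights} is at most
\[
\Big(1+2\sum_{\sigma:\,2^{-\sigma}\ge1/N}\exp\big(-N2^{-\sigma}/(32\beta)\big)\Big)^S\le C^S .
\]
In (ii), there are at most $2^S$ choices for the $2s$ points and $(4d)^s$ for the skeleton with its cut coordinates.
By the rank principle, these determine which points are paired.
Each side of a leaf is between $1$ and $(\log N)^{d+5}$ times the corresponding side of the box spanned by its pair.
Each leaf therefore has at most $(CL_2(N))^d$ possible shapes and cores, which again proves \eqref{weights}.

Let $U$ be the positive part of the maximum of
\[
N\mu(K)/8-|K|'-a(\mc K)-3S
\]
over all these families and their members.
We have $\E e^{-|K|'}=(1-(1-e^{-1})\mu(K))^{N/2}\le e^{-N\mu(K)/4}$, and there are $S+1$ families for each $S$.
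By Markov's inequality and \eqref{weights},
\[
\Pb[U>u]\le e^{-u}\sum_{S\ge1}(S+1)e^{-3S}\le e^{-u}.
\]
Finally, if the leaves are undersampled, then $|K|'\le|G|'\le\rho N\mu(G)/16$.
Hence
\[
\rho N\mu(G)/16\le N\mu(K)/8-|K|'\le a(\mc K)+3S+U. \qedhere
\]
\end{proof}

\subsection{Uniform strong laws}

\begin{Theorem}
In each of the settings (a)--(d), the stated condition implies that $D_n\to0$ almost surely.
\label{suff}
\end{Theorem}

\begin{proof}
Lemma \ref{bounded} applies in all four settings, since in (d) we have $t_n\log n/n\le C(k_n/n)^{2/q}\le Ct_n^{-2/q}\to0$.
By \eqref{trunc}, it remains to prove that
\begin{equation}
\lim_{M\to\infty}\limsup_{n\to\infty}T_n=0\qquad\text{almost surely.}
\label{goal}
\end{equation}
Fix $M$ and write $k=k_n$.
The bounds below hold almost surely for all large $n$, simultaneously for all $\Pi\in\mc T_n$.

\medskip\noindent\emph{Setting (d).}
Call a leaf \emph{sparse} if $n\mu(A)>4|A|_n$.
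By Jensen's inequality, the other leaves contribute at most $4P_nZ$ to $T_n$.
By Lemma \ref{unions}(ii), the sparse leaves have total mass at most $Ct_n\log n/n$.
Every leaf satisfies $\bar V_A^q\le(n/k)P_nV^q$.
Hence $T_n\le4P_nZ+C(P_nV^q)^{2/q}$, and \eqref{goal} follows from the strong law of large numbers and dominated convergence.

\medskip\noindent\emph{Setting (c).}
Again only sparse leaves matter.
For $z\ge0$, let $S=np_n(z)$, and let $S_A$ count the $i\le n$ with $X_i\in A$ and $Z_i>z$.
Let $s_j$ be the number of sparse leaves with $S_A\ge j$, so that $\sum_{j\ge1}s_j\le S$.
By Lemma \ref{unions}(i), if $s_j\ge1$ then these leaves have total mass at most
\[
\frac Cn s_j\log\frac{en}{s_j}=\frac Cn\Big(s_j\log\frac nS+s_j\log\frac{eS}{s_j}\Big)\le\frac Cn\big(s_jL_1(n/S)+S\big).
\]
Since $S_A/|A|_n\le\min\{S_A,k\}/k=k^{-1}\sum_{j=1}^k\one\{S_A\ge j\}$, we get
\[
\sum_{A\text{ sparse}}\mu(A)\frac{S_A}{|A|_n}\le\frac Cn\Big(\frac{SL_1(n/S)}k+S\Big).
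\]
Now $\bar V_A^2\le\int_0^\infty S_A/|A|_n\,dz$, so integration gives $T_n\le C(P_nZ+I_n(L_1)/k)$.
Lemma \ref{lorentz} and the condition on $k_n$ yield \eqref{goal}.

\medskip\noindent\emph{Settings (a) and (b).}
In (a), we may realize $X$ as the quantile function of $\mu$ applied to a uniform variable.
Every tree then pulls back to a tree on $[0,1]$ with the same counts, masses and averages.
We may thus assume a regular design in both settings.

As in the proof of the strong law by \citet{etemadi1981}, we group the sample sizes into geometric blocks.
Let $N$ be the power of two with $N\le n<2N$.
Write $\bar V_A=\bar V_A^{o}+\bar V_A^{e}$ for the contributions of odd and even indices.
We bound $\sum_A\mu(A)(\bar V_A^o)^2$; the even part is handled by exchanging the two roles.

Condition on the observations with odd index $i\le2N$, and list their $X_i$ in decreasing order of $Z_i$.
Apply Lemma \ref{key} to this list, with $X_2,X_4,\ldots,X_N$ as the independent points, and call the resulting variable $U_N$.
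Let $Z_N^*$ be the largest $Z_i$ in the list, and put $\eta_N=U_NZ_N^*/N$.
For $\epsilon>0$, with the convention $e^{-\epsilon N/0}=0$ and with sums over powers of two,
\[
\sum_N\Pb[\eta_N>\epsilon]\le\sum_N\E e^{-\epsilon N/Z_N^*}\le\E\sum_NNe^{-\epsilon N/Z}\le\frac{2\E Z}\epsilon .
\]
Hence $\eta_N\to0$ almost surely.

A leaf that is not undersampled has $N\mu(A)\le\kappa|A|_n$.
These leaves contribute at most $2\kappa P_{2N}Z$.
From now on, $\sum'$ denotes a sum over undersampled leaves.
Let $S(z)\le2Np_{2N}(z)$ be the number of listed observations with $Z_i>z$.
Let $Z_A$ be the largest $Z_i$ among the listed observations in $A$, or zero if there are none.
By Lemma \ref{key}(i),
\begin{equation}
{\sum}'\mu(A)Z_A\le\frac CN\int_0^{Z_N^*}\big(S(z)\lambda(N/S(z))+U_N\big)\,dz\le C\big(I_{2N}(\lambda)+\eta_N\big).
\label{largest}
\end{equation}
Since $(\bar V_A^o)^2\le Z_A$, Lemma \ref{lorentz} now proves \eqref{goal} in (a), and in (b) with $\theta=1$.

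It remains to treat (b) with $\theta<1$.
By Lemma \ref{unions}(i), applied with $s=1$ to the observations of even index, all undersampled boxes have volume at most $(\log N)^2/N$ for large $N$.
Call a listed observation \emph{crowded} if its point is not separated from some other listed point.
For any $x$ in the cube and $0<v<1/2$, the points of the cube that span with $x$ a box of volume less than $v$ form a set of volume at most $Cv(\log(1/v))^{d-1}$.
Given $(X_i,Y_i)$, observation $i$ is therefore crowded with probability at most $C(\log N)^{-4}$.
It follows that
\[
\xi_N=\frac{(\log N)^2}N\sum_{i\text{ crowded}}Z_i
\]
has expectation at most $C\E Z/(\log N)^2$.
This is summable over powers of two, so $\xi_N\to0$ almost surely.

Divide the observations in $A$ with odd index $i\le n$ into three groups: the crowded ones, one largest uncrowded one, and the remaining ones.
Let $S_A(z)$ now count the uncrowded ones with $Z_i>z$.
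Jensen's inequality, applied to the first and third groups, gives
\[
\frac13(\bar V_A^o)^2\le\sum_{i\text{ crowded},\,X_i\in A}Z_i+\frac{Z_A}{k^2}+\int_0^\infty\frac{(S_A(z)-1)_+}{|A|_n}\,dz .
\]
The last integrand is at most $k^{-1}\sum_{j=2}^{k+1}\one\{S_A(z)\ge j\}$.
Let $s_j$ be the number of undersampled leaves with $S_A(z)\ge j$.
For $j\ge2$, Lemma \ref{key}(ii) applies to these leaves, and $\sum_js_j\le S(z)$. Thus
\[
{\sum}'\mu(A)\frac{(S_A(z)-1)_+}{|A|_n}\le\frac CN\Big(S(z)+\frac{S(z)L_3(N)}k+U_N\Big).
\]
We integrate over $z<Z_N^*$ and use \eqref{largest} to obtain
\[
{\sum}'\mu(A)(\bar V_A^o)^2\le C\Big[\frac{I_{2N}(L_2)}{k^2}+\Big(1+\frac{L_3(N)}k\Big)P_{2N}Z+\eta_N+\xi_N\Big].
\]
The condition in (b) gives $L_2(2N)^{1-\theta}\le Ck^2$ and, since $\theta<1$, also $L_3(N)/k\to0$.
Lemma \ref{lorentz} yields \eqref{goal}.
\end{proof}

\subsection{Necessity of the conditions}

Since $\|m_\Pi\|^2\le\E Y^2$, a tree with large $\|\hat m_\Pi\|$ makes $D_n$ large.
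We construct such trees with three lemmas, proved in the Appendix.
A \emph{rectangle} is a closed box that restricts only the first two coordinates.

\begin{Lemma}
If a rectangle $B$ satisfies $|B|_n\ge k$, then there is an axis-parallel tree with at most five leaves, each containing at least $k$ observations, that has a leaf $A\supset B$ with $|A\setminus B|_n\le4(k-1)$.
\label{prune}
\end{Lemma}

\begin{Lemma}
For a regular design with $d\ge2$, there are $c>0$ and $\delta_n\downarrow0$ with the following property.
For each $x\in[0,1]^d$, with probability at least $1-\delta_n$, some rectangle $B\ni x$ with $\mu(B)\ge cL_2(n)/n$ contains none of $X_1,\ldots,X_{n-1}$.
\label{empty}
\end{Lemma}

\begin{Lemma}
If $\mu$ has $J$ atoms of mass $w\le1/2$ each, then the probability that all of them occur among $X_1,\ldots,X_n$ is at most $e^{2nw}/J$.
\label{missing}
\end{Lemma}

\begin{Theorem}
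In each of the settings (a)--(d), if the stated condition fails, then there is a distribution in that setting, with bounded $X$, for which $D_n$ does not converge to zero in probability.
\label{nec}
\end{Theorem}

\begin{proof}
\emph{The number of leaves in (a)--(c).}
Suppose that $t_n\ge\epsilon n$ along a subsequence, so that $k_n\le1/\epsilon$ there.
Let $X$ be uniform on the cube, let $Y$ be an independent symmetric sign, and fix an odd integer $K\ge1/\epsilon$.
Cut along the first coordinate into $\lfloor n/K\rfloor$ slabs of $K$ observations, with the remainder added to the last slab.
This tree is in $\mc T_n$, $m_\Pi=0$, and $|\hat m_\Pi|\ge1/K$ outside the last slab.
The mass of that slab tends to zero, so $D_n\ge K^{-2}-o(1)$ along the subsequence.

In the remaining cases we choose $n_1<n_2<\cdots$ and show that $D_{n_j}\to\infty$ in probability.
At stage $j$ we abbreviate $n=n_j$ and $k=k_{n_j}$.

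\medskip\noindent\emph{The leaf size in (b).}
Choose $n_j\ge j2^j$ with $k^2\le2^{-j}L_2(n)^{1-\theta}$, and let $y_j>0$ satisfy $y_j^2=jnk^2/L_2(n)\le n$.
Take any regular design.
Let $Y$ be independent of $X$, with mass $j/n_j$ assigned to $y_j$ and the remaining mass assigned to zero.
Then $\E[Y^2L_2(Y)^\theta]\le\sum_jj^22^{-j}<\infty$.

With probability at least $1-e^{-j}$, some $i\le n$ has $Y_i=y_j$.
Apply Lemma \ref{empty} to the first such $X_i$ and the other $n-1$ points.
Enlarge the resulting rectangle, one face at a time, until it contains exactly $k$ observations.
This is possible because their coordinates are almost surely distinct.
Lemma \ref{prune} then gives a leaf of mass at least $cL_2(n)/n$ and average at least $y_j/(5k)$.
Hence $\|\hat m_\Pi\|^2\ge cj/25$ with probability tending to one.

\medskip\noindent\emph{The leaf size in (c).}
Choose $n_j$ with $k\le2^{-j}(\log n)^{1-\theta}$.
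In a bounded part of the plane of the first two coordinates, place a sequence of squares from left to right in disjoint vertical strips.
At the lower left corner $z_j$ of square $j$, put a \emph{spike} of mass $jk/n$.
On the diagonal not containing $z_j$, put $\lceil\sqrt n\rceil$ distinct interior \emph{decoys}, each of mass $\log n/(8n)$.
If $n_j$ grows fast enough, these masses sum to less than one.
Put the remaining mass on a point to the left of all strips.
Let $Y=y_j=(jn/\log n)^{1/2}$ when $X=z_j$, and $Y=0$ away from the spikes. Then
\[
\E[Y^2L_1(Y)^\theta]\le C\sum_j\frac{j^2k_{n_j}}{(\log n_j)^{1-\theta}}<\infty .
\]
By Chebyshev's inequality and Lemma \ref{missing}, with probability tending to one, $z_j$ occurs at least $k$ times and some decoy of stage $j$ does not occur.
The rectangle spanned by these two points contains no other atom.
Lemma \ref{prune} gives a leaf of mass at least $\log n/(8n)$ and average at least $y_j/5$.
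Hence $\|\hat m_\Pi\|^2\ge j/200$.

\medskip\noindent\emph{Setting (d).}
Put $\tau_n=\min\{t_n,n^{1-1/q}\}$ and $w_n=\tau_n(n/k_n)^{2/q}\log n/n$.
Whenever $\tau_n<t_n$, the inequality $n/k_n\ge t_n$ gives $w_n\ge n^{1/q-2/q^2}\log n\ge\log n$.
Failure of the condition therefore implies that $w_n$ is unbounded.
Choose $n_j$ with $w_n\ge8^j$ and $\tau_n\ge2^{j+2}$, and set $r=\lfloor2^{-j}\tau_n\rfloor\ge4$.

We place the stages on disjoint arcs of a circle in the plane of the first two coordinates.
Arc $j$ starts with a spike $z_j$ of mass $jk/n$.
It continues with $r+1$ \emph{anchors}, each of mass $(2k+16\log n)/n$.
Between each two consecutive anchors lies a block of $\lceil n^{1/(2q)}\rceil$ decoys, each of mass $\log n/(8qn)$.
Since $\tau_nk\le n$ and $\tau_n\le n^{1-1/q}$, stage $j$ has total mass at most $Cj2^{-j}$.
Discard finitely many stages so that the sum is less than one, and put the remaining mass on a point of the circle outside these arcs.
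Let $Y=y_j=(2^{-j}n/k)^{1/q}$ at $z_j$, and $Y=0$ away from the spikes.
Then $\E Y^q\le\sum_jj2^{-j}<\infty$.

With probability tending to one, $z_j$ and all anchors of stage $j$ occur at least $k$ times each.
For the anchors this follows from the Chernoff bound, which gives failure probability at most $n^{-2}$ for each.
By Lemma \ref{missing} and Markov's inequality, with probability at least $1-2n^{-1/(4q)}$, at least $r/2$ blocks have a decoy that does not occur.
Select $z_j$ and one such decoy from each of these blocks.
For every two cyclically consecutive selected points, cut off the open half-plane beyond their chord.
Each removed arc contains an anchor, and the only observations in the remaining polygon are copies of $z_j$.
The tree has at most $r+2\le t_n$ leaves, so it belongs to $\mc T_n$, and
\[
\|\hat m_\Pi\|^2\ge y_j^2\cdot\frac r2\cdot\frac{\log n}{8qn}\ge\frac{4^{-j}w_n}{32q}\ge\frac{2^j}{32q}. \qedhere
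\]
\end{proof}

\begin{Remark}
The conditions remain necessary if only rules with vanishing approximation error are considered.
In the first two constructions $m$ is constant, so the approximation error is zero.
In the last two, we can first give each of the earliest $J$ spikes its own leaf, by two vertical cuts in (c) and by a tangent cut in (d), and then carry out the construction in the cell containing stage $j$.
For fixed $J$, the additional leaves have fixed positive mass and eventually contain at least $k_n=o(n)$ observations.
The approximation error is then at most the contribution of the later spikes to $\E Y^2$.
Letting $J$ grow slowly makes it tend to zero in probability.
\end{Remark}

For regular designs and $k_n=1$, the moment condition is exact for every individual distribution.

\begin{Theorem}
Consider axis-parallel trees with $d\ge2$, a regular design, $k_n=1$ and $t_n=o(n)$.
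If $\E[Y^2L_2(|Y|)]<\infty$, then $D_n\to0$ almost surely.
Otherwise $\limsup_nD_n=\infty$ almost surely.
\label{exact}
\end{Theorem}

\begin{proof}
The first statement is Theorem \ref{suff}(b) with $\theta=1$.
Suppose that the moment is infinite, fix $K\ge1$, and let $E_n=\{Y_n^2L_2(n)>Kn\}$.
Every integer $n$ in $[\,|y|,\,y^2L_2(|y|)/K)$ satisfies $y^2L_2(n)>Kn$.
Hence $\sum_n\Pb[E_n]=\infty$, and the independent events $E_n$ occur infinitely often almost surely.

Let $F_n$ be the event of Lemma \ref{empty} with $x=X_n$.
For $a\le n\le b$, the event that $n$ is the last index in $[a,b]$ at which $E_n$ occurs depends only on observations of index at least $n$.
Given these observations, $F_n$ has probability at least $1-\delta_a$. Therefore
\[
\Pb\Big[\bigcup_{n=a}^b(E_n\cap F_n)\Big]\ge(1-\delta_a)\,\Pb\Big[\bigcup_{n=a}^bE_n\Big].
\]
Letting $b\to\infty$ and then $a\to\infty$ shows that $E_n\cap F_n$ occurs infinitely often almost surely.
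On this event, Lemma \ref{prune} with $k=1$ gives a leaf of mass at least $cL_2(n)/n$ whose only observation is $X_n$.
Thus $\|\hat m_\Pi\|^2\ge cK$, and $K$ was arbitrary.
\end{proof}

\subsection{Comparison to related work}

The closest classical result is that of \citet[Chapter 12]{breiman1984}, for cells with a bounded number of faces and $k_n/\log n\to\infty$.
With $\theta=0$, the sufficiency in (c) sharpens that leaf size only slightly.
Theorem \ref{nec} shows that its order cannot be lowered for arbitrary designs and finite variance.
On the other hand, the logarithm disappears once $\E[Y^2L_1(|Y|)]<\infty$, and it becomes $\sqrt{\log\log n}$ for regular designs.
Setting (d) shows that the bound on the number of faces cannot be dropped: without it, polynomially large leaves are necessary.

\citet{wager2015} also bound the estimation error uniformly over trees.
They work in the supremum norm and allow growing dimension, but assume bounded responses and leaves much larger than $\log n$.
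Pointwise and uniform rates for data-dependent cells under light-tailed noise are studied by \citet{bettinger2026}.
\citet{hansmann2019} prove almost sure $L^2$ convergence of local averaging estimates under a second moment, including partitioning estimates whose partitions are fixed in advance.
In our setting the partition may be chosen after seeing where the largest responses are.

\section{Application: CART with heavy-tailed responses}

Consider CART with minimum leaf size $k_n$ and maximum depth $K_n\in\{1,2,\ldots,\infty\}$.
An axis-parallel cut of a cell is \emph{admissible} if it leaves at least $k_n$ observations on each side.
Every cell of depth less than $K_n$ that has an admissible cut is split by one that most reduces the training error $R_n(\Pi)=P_n(Y-\hat m_\Pi(X))^2$.
Ties are broken arbitrarily.
The resulting tree $\Pi_n$ belongs to $\mc T_n$ with
\[
t_n=\min\{2^{K_n},\lfloor n/k_n\rfloor\},
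\]
and Assumption \ref{size} says that $K_n\to\infty$ and $k_n=o(n)$.

For additive regression functions, \citet{scornet2015} prove consistency of CART-based forests with a uniform design and Gaussian noise when $t_n(\log a_n)^9=o(a_n)$, where $a_n$ is the sample size of a tree.
\citet{klusowski2024} allow general designs and growing dimension, with sub-Gaussian noise and $2^{K_n}$ smaller than $n$ by a polylogarithmic factor.
For a single tree in fixed dimension, Theorem \ref{suff} removes both the light tails and these factors.
To control the approximation error, we adapt the training error argument of \citet{klusowski2024} to a minimum leaf size.

\begin{Theorem}
Suppose that $m$ is a sum of $d$ functions in $L^2(\mu)$, each depending on one coordinate.
In each of the settings (a)--(c), under the stated condition, CART satisfies $\|\hat m_{\Pi_n}-m\|\to0$ almost surely.
\label{cart}
\end{Theorem}

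In particular, CART with no depth limit and $k_n=o(n)$ is strongly consistent for additive models in both of the following cases:
\begin{itemize}
\item the design is arbitrary, $\E[Y^2\log(e+|Y|)]<\infty$, and $k_n\to\infty$ at any speed;
\item the design is regular, $\E Y^2<\infty$, and $k_n\ge c\sqrt{\log\log n}$ for some $c>0$.
\end{itemize}

\begin{proof}
We first show that, almost surely,
\begin{equation}
\sup_{\Pi\in\mc T_n}\big|R_n(\Pi)-\E(Y-m(X))^2-\|m_\Pi-m\|^2\big|\to0 .
\label{train}
\end{equation}
We have $R_n(\Pi)=P_nY^2-P_n\hat m_\Pi^2$ and $\E(Y-m(X))^2+\|m_\Pi-m\|^2=\E Y^2-\|m_\Pi\|^2$.
If $|Y|\le M$, then
\[
\big|P_n\hat m_\Pi^2-\|m_\Pi\|^2\big|\le M^2\sum_{A\in\Pi}|(P_n-P)\one_A|+2M\sqrt{D_n^M},
\]
which tends to zero uniformly by Lemma \ref{bounded}.
In general, $\hat m_\Pi$ and $m_\Pi$ are orthogonal projections of the response.
Truncation at $M$ therefore changes $(P_n\hat m_\Pi^2)^{1/2}$ by at most $(P_nZ)^{1/2}$, and $\|m_\Pi\|$ by at most $(\E Z)^{1/2}$.
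Letting $M\to\infty$ proves \eqref{train}.

Next, let $g=a_0+\sum_{l\ge1}a_l\one_{H_l}$ be a finite combination of indicators of axis-parallel half-spaces, and put $W=\sum_{l\ge1}|a_l|$.
Let $\Pi^j$ be the CART tree stopped at depth $j$, with training error $r_j$ and residual $u=Y-\hat m_{\Pi^j}(X)$.
The residuals sum to zero in each leaf, so
\[
r_j-P_n(Y-g)^2\le2P_n[u(g-\hat m_{\Pi^j})]=2P_n[ug]\le2W\max_l\sum_{A\in\Pi^j}|P_n[u\one_{A\cap H_l}]| .
\]
Let $j<K_n$, and let $\Delta_A$ be the reduction of the training error that CART achieves by splitting $A$, or zero if $A$ is not split.
If $H_l$ gives an admissible cut of $A$, this cut reduces the training error by at least $(P_n[u\one_{A\cap H_l}])^2/P_n\one_A$.
The summand is then at most $(\Delta_AP_n\one_A)^{1/2}$.
Otherwise, one side has fewer than $k_n$ observations.
The residual sums on the two sides are opposite, so the summand is at most $((k_n/n)P_n[u^2\one_A])^{1/2}$.
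By the Cauchy--Schwarz inequality, the sum over $A$ is at most
\[
(r_j-r_{j+1})^{1/2}+\big(2^j(k_n/n)P_nY^2\big)^{1/2}.
\]
For a fixed integer $K\le K_n$, some $j<K$ has $r_j-r_{j+1}\le P_nY^2/K$.
Further splits do not increase the training error, so
\[
R_n(\Pi_n)\le P_n(Y-g)^2+2W(P_nY^2)^{1/2}\big(K^{-1/2}+(2^Kk_n/n)^{1/2}\big).
\]
Let $n\to\infty$ and then $K\to\infty$.
Since $m$ is additive, a sequence of such functions $g$ converges to $m$ in $L^2(\mu)$.
Hence $\limsup_nR_n(\Pi_n)\le\E(Y-m(X))^2$ almost surely, and \eqref{train} gives $\|m_{\Pi_n}-m\|\to0$.
Theorem \ref{suff} and \eqref{pyth} complete the proof.
\end{proof}

\section{Discussion and future work}

We have found necessary and sufficient conditions for the leaf averages of a regression tree to converge uniformly over all choices of splits.
For axis-parallel trees, the search over splits costs only the condition $t_n=o(n)$.
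Every further restriction comes from large responses in undersampled leaves.
Its size depends on how many such leaves can pass through one point, and on whether the design lets many large responses share that point.
This accounts for the different thresholds in the four settings.

Several questions remain.
Our necessity results concern the worst splitting rule, so they do not show that CART itself needs the extra moment or the leaf size in Theorem \ref{cart}.
We have not determined the threshold for oblique trees with a regular design.
It would also be useful to have finite-sample versions with sharp dependence on the dimension.
Finally, we bound a forest by its worst tree, which ignores the variance reduction that averaging may provide when the leaves have bounded size.

{\small
\begin{thebibliography}{14}

\bibitem[Anthony and Shawe-Taylor(1993)]{anthony1993}
Martin Anthony and John Shawe-Taylor.
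\newblock A result of Vapnik with applications.
\newblock \emph{Discrete Applied Mathematics}, 47:207--217, 1993.

\bibitem[Bettinger et~al.(2026)]{bettinger2026}
J\'er\'emy Bettinger, Fran\c{c}ois Portier, and Adrien Saumard.
\newblock Revisiting local regression: shape regularity, uniform rates, and the limits of random splits.
\newblock \emph{arXiv:2606.28641}, 2026.

\bibitem[Boucheron et~al.(2005)]{boucheron2005}
St\'ephane Boucheron, Olivier Bousquet, and G\'abor Lugosi.
\newblock Theory of classification: a survey of some recent advances.
\newblock \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem[Breiman et~al.(1984)]{breiman1984}
Leo Breiman, Jerome~H. Friedman, Richard~A. Olshen, and Charles~J. Stone.
\newblock \emph{Classification and Regression Trees}.
\newblock Wadsworth, 1984.

\bibitem[Etemadi(1981)]{etemadi1981}
Nasrollah Etemadi.
\newblock An elementary proof of the strong law of large numbers.
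\newblock \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 55:119--122, 1981.

\bibitem[Gordon and Olshen(1980)]{gordon1980}
Louis Gordon and Richard~A. Olshen.
\newblock Consistent nonparametric regression from recursive partitioning schemes.
\newblock \emph{Journal of Multivariate Analysis}, 10:611--627, 1980.

\bibitem[Gordon and Olshen(1984)]{gordon1984}
Louis Gordon and Richard~A. Olshen.
\newblock Almost surely consistent nonparametric regression from recursive partitioning schemes.
\newblock \emph{Journal of Multivariate Analysis}, 15:147--163, 1984.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi2002}
L\'aszl\'o Gy\"orfi, Michael Kohler, Adam Krzy\.zak, and Harro Walk.
\newblock \emph{A Distribution-Free Theory of Nonparametric Regression}.
\newblock Springer, 2002.

\bibitem[Hansmann et~al.(2019)]{hansmann2019}
Matthias Hansmann, Michael Kohler, and Harro Walk.
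\newblock On the strong universal consistency of local averaging regression estimates.
\newblock \emph{Annals of the Institute of Statistical Mathematics}, 71, 2019.

\bibitem[Klusowski and Tian(2024)]{klusowski2024}
Jason~M. Klusowski and Peter~M. Tian.
\newblock Large scale prediction with decision trees.
\newblock \emph{Journal of the American Statistical Association}, 119:525--537, 2024.

\bibitem[Lugosi and Nobel(1996)]{lugosi1996}
G\'abor Lugosi and Andrew Nobel.
\newblock Consistency of data-driven histogram methods for density estimation and classification.
\newblock \emph{The Annals of Statistics}, 24:687--706, 1996.

\bibitem[Nobel(1996)]{nobel1996}
Andrew Nobel.
\newblock Histogram regression estimation using data-dependent partitions.
\newblock \emph{The Annals of Statistics}, 24:1084--1105, 1996.

\bibitem[Scornet et~al.(2015)]{scornet2015}
Erwan Scornet, G\'erard Biau, and Jean-Philippe Vert.
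\newblock Consistency of random forests.
\newblock \emph{The Annals of Statistics}, 43:1716--1741, 2015.

\bibitem[Wager and Walther(2015)]{wager2015}
Stefan Wager and Guenther Walther.
\newblock Adaptive concentration of regression trees, with application to random forests.
\newblock \emph{arXiv:1503.06388}, 2015.

\end{thebibliography}
}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{unions}]
Take $s$ leaves of an axis-parallel tree, and apply to $\R^d$ only the cuts of their skeleton.
This gives $s$ boxes, each containing one designated leaf.
That leaf can be carved out with $2d$ further cuts, where empty cells are allowed.
The designated leaves are therefore leaves of a tree with $t=(2d+1)s$ leaves.

By the rank principle, the subset that their union picks out from $2n$ points is determined by the binary tree, the cut coordinates, the number of points in each leaf, and the choice of leaves.
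The number of subsets is thus at most
\begin{equation}
4^td^t\binom{2n+t}{t}2^t\le\exp(Cs\log(en/s)).
\label{growth}
\end{equation}
The same bound covers unions of at most $s$ leaves.
Half-spaces pick out at most $(2n+1)^{d+1}$ subsets from $2n$ points.
For unions of leaves of oblique trees with at most $t_n$ leaves, the corresponding bound for $n\ge2$ is therefore
\begin{equation}
\big(8(2n+1)^{d+1}\big)^{t_n}\le\exp(Ct_n\log n).
\label{growth2}
\end{equation}
Apply Lemma \ref{vc}(ii) with $\delta=n^{-3}$ to each of these classes, and note that $\log n\le s\log(en/s)$ for $1\le s\le n$.
A union bound over $s$ and the Borel--Cantelli lemma give both statements.
\end{proof}

\begin{proof}[Proof of Lemma \ref{bounded}]
Let $0\le f\le1$.
Separating the leaves by the sign of their deviation gives
\[
\sum_{A\in\Pi}|(P_n-P)(f\one_A)|\le2\sup_G|(P_n-P)(f\one_G)|,
\]
where $G$ ranges over unions of leaves of trees with at most $t_n$ leaves.
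By \eqref{growth} or \eqref{growth2}, this class has $\log\Gamma=o(n)$.
Lemma \ref{vc}(i) and the Borel--Cantelli lemma show that the supremum tends to zero almost surely.
The choice $f=1$ gives the first statement.

If $\hat f_A$ and $f_A$ are the sample and population averages of $f$ in a leaf $A$, then
\[
\mu(A)(\hat f_A-f_A)^2\le\mu(A)|\hat f_A-f_A|\le|(P_n-P)\one_A|+|(P_n-P)(f\one_A)| .
\]
Taking $f=(M+Y\one\{|Y|\le M\})/(2M)$ and summing over leaves gives the second statement.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lorentz}]
The identity $I_n(1)=P_nZ$ is immediate.
A non-zero value $p=p_n(z)$ is at least $1/n$, so $\lambda(1/p)\le\lambda(n)^{1-\theta}\lambda(1/p)^\theta$.
If $p\ge(M+z)^{-4}$, then $\lambda(1/p)\le4\lambda(M+z)$.
Otherwise $p\lambda(1/p)^\theta\le C\sqrt p\le C(M+z)^{-2}$.
Hence
\[
\int_0^\infty p_n(z)\lambda(1/p_n(z))^\theta\,dz\le4P_n[Z\lambda(M+Z)^\theta]+C/M .
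\]
Finally, $Z>0$ implies $M+Z\le2V^2$, and $\lambda(2V^2)\le C\lambda(V)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{prune}]
Go through the four faces of $B$.
At each face, cut off the part of the current cell beyond that face if this part contains at least $k$ observations, and otherwise do nothing.
The final cell $A$ contains $B$.
Every observation in $A\setminus B$ belongs to one of the at most four parts that were not cut off.
\end{proof}

\begin{proof}[Proof of Lemma \ref{empty}]
By reflection, we may assume that the first two coordinates $a,b$ of $x$ are at most $1/2$.
Let $n$ be large, put $v=\log\log n/(8\beta n)$, and for $1\le j\le\sqrt{\log n}$ define
\[
B_j=[a,a+(\log n)^{-j}]\times[b,b+v(\log n)^j]\times\R^{d-2}.
\]
Both side lengths are at most $1/2$.
Thus $v/\beta\le\mu(B_j)\le\beta v\le1/2$, and $\mu(B_j\cap B_l)\le\beta v/\log n$ for $j\ne l$.
The probability $\pi_j$ that $B_j$ contains none of the $n-1$ points is at least $e^{-2\beta nv}=(\log n)^{-1/4}$.
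For $j\ne l$,
\[
1-\mu(B_j\cup B_l)\le(1-\mu(B_j))(1-\mu(B_l))(1+4\beta v/\log n),
\]
so both rectangles are empty with probability at most $\pi_j\pi_l\exp(4\beta nv/\log n)$.
By Chebyshev's inequality, the probability that no $B_j$ is empty is at most
\[
\Big(\sum_j\pi_j\Big)^{-1}+\exp\Big(\frac{\log\log n}{2\log n}\Big)-1 .
\]
This tends to zero uniformly in $x$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{missing}]
Each atom is absent with probability $\pi=(1-w)^n\ge e^{-2nw}$.
Two given atoms are both absent with probability $(1-2w)^n\le\pi^2$.
The number of absent atoms therefore has mean $J\pi$ and variance at most $J\pi$.
By Chebyshev's inequality, it is zero with probability at most $1/(J\pi)$.
\end{proof}

\end{document}
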